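\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\mini}{minimize}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\pag}{\textsc{pag-gl}}
\newcommand{\pgr}{\textsc{pgr-gl}}

\begin{document}

\title{Optimal Guarantees for \emph{Growing} the Graphical Lasso\\ One Variable at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of the primal Graphical Lasso solvers of \citet{MA11} begins by \emph{growing} the precision
matrix: variables are appended one at a time, and entries already written are left alone. We ask
what share of the optimal improvement in penalized likelihood, over the diagonal model, such a pass
can guarantee. Let $p$ be the dimension and let $\beta$ bound the spectral norm of the standardized
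solution. For $3\le\beta\le p^{1/16}$ the best possible share has exact order $1/(\beta\log p)$. We
attain it with a deterministic pass that costs $O(p^3\log p)$ operations and does not know $\beta$.
The matching impossibility result covers randomized rules with unlimited computation. The original
greedy pass can obtain as little as $O(p^{-1/2})$, even for $\beta=3$. The dependence on dimension
is caused by the penalty. Without it, greedy growth with exact row updates obtains a share
$(1-o(1))/\log\beta$ as $\beta\to\infty$, in every dimension and for every ordering, and this is
optimal.
\end{abstract}

\noindent\textbf{keywords}\\
Graphical Lasso, primal methods, growing strategy, online optimization, competitive ratio,
triangular truncation

\section{Introduction}\label{sec:intro}

\paragraph{Problem Description}
Given a $p\times p$ matrix $S\succeq0$ and $\lambda>0$, the Graphical Lasso
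\citep{YL07,BGA08,FHT08} is the problem
\begin{equation}\label{crit}
\mini_{\Theta\succ0}\;\; g(\Theta):=-\log\det\Theta+\langle S,\Theta\rangle
+\lambda\sum_{ij}|\theta_{ij}| .
\end{equation}
We also allow $\lambda=0$ when $S\succ0$. Put $d_i=s_{ii}+\lambda$ and $D=\mathrm{diag}(d_i)$. The
best model without edges is $D^{-1}$. From now on $\Theta$ denotes a \emph{standardized} precision
matrix, which stands for $D^{-1/2}\Theta D^{-1/2}$ in the original units. Its \emph{gain} over the
model without edges is
\begin{equation}\label{gain}
F(\Theta):=g(D^{-1})-g(D^{-1/2}\Theta D^{-1/2}).
\end{equation}
Let $\Theta^*$ be the maximizer of $F$ and let $F^*=F(\Theta^*)\ge F(I)=0$.

A \emph{growth rule} is a procedure that returns $\hT\succ0$ in such a way that, for every $m$, the
leading $m\times m$ block of $\hT$ depends on $S$ only through the leading $m\times m$ block of $S$.
The rule may know $p$ and $\lambda$, and it may be randomized. It has \emph{ratio} $R$ on a class of
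instances if $\E F(\hT)\ge F^*/R$ throughout the class. We use the class
\[
\mathcal C(p,\beta)=\{(S,\lambda):\ S\succeq0,\ \lambda>0,\ \Theta^*\preceq\beta I\}.
\]
The last condition says that the fitted correlation matrix has no eigenvalue below $1/\beta$. Its
large eigenvalues are unrestricted. Our question is: \emph{what is the best ratio that a growth rule
can have?}

\paragraph{Context and Background}
\citet{MA11} solve (\ref{crit}) by updating one row/column of the precision matrix at a time. Their
variant \pgr{} opens with a greedy growth rule and then switches to ordinary sweeps. They report
that the growing stage is cheap and gives good warm starts. The convergence argument for \pgr{} rests
entirely on the later sweeps, and we know of no guarantee, there or in subsequent work, for the
growing stage itself.

\paragraph{Motivation}
A main attraction of primal methods is that they can be stopped early and still return a valid model.
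The end of the growing stage is the first moment at which \pgr{} has a model for all the variables,
so one would like to know what that model is worth. Growth rules also describe situations in which
variables really do arrive over time, as items do in a recommender system. There the ratio measures
the cost of never revising a published edge weight.

\paragraph{Our Approach}
Greedy growth has a specific weakness. For a small gain it can push the current matrix close to
singularity, and positive definiteness then rules out valuable rows that arrive later. We therefore
grow $O(\log p)$ matrices together, with geometrically decreasing step sizes, and return their
average. A single lasso problem per row drives all of them, and it is arranged so that the new row of
the \emph{average} is a multiple of the lasso iterate.

For the lower bound we exhibit two things that a growth rule cannot anticipate. One is a set of edges
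that pay off only after later variables have arrived, which costs a factor $\beta$. The other is the
sign pattern of one triangular half of a Hilbert matrix, which costs a factor $\log p$. In our
construction the two factors multiply.

\paragraph{Contributions}
We show that the optimal ratio on $\mathcal C(p,\beta)$ has order $\beta\log p$ for
$3\le\beta\le p^{1/16}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound holds for all
$\beta$ and needs only $2p$ coordinate steps per row. The growing stage of \pgr{} has ratio
$\Omega(\sqrt p)$ already for $\beta=3$, and solving its row problems exactly does not cure this
(Theorem~\ref{thm:greedy}). For $\lambda=0$ the optimal ratio is $(1+o(1))\log\beta$, uniformly in
$p$, and exact greedy growth attains it (Theorem~\ref{thm:free}).

\section{Algorithmic Framework}\label{sec:algo}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and
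$\mathbf 1$ and $J$ for a vector and a square matrix of ones. The leading $m\times m$ block of $A$ is
$A_{[m]}$, and $F(\Theta_{[m]})$ is the gain in the problem with input $S_{[m]}$. Let
\[
\psi(u)=u-1-\log u,\qquad \Psi(\Theta)=\tr\Theta-p-\log\det\Theta,\qquad
h_{ij}(u)=\frac{s_{ij}u+\lambda|u|}{\sqrt{d_id_j}} .
\]
Thus $\Psi(\Theta)=\tr\psi(\Theta)$ is convex and non-negative, and
\begin{equation}\label{gain2}
F(\Theta)=-h(\Theta)-\Psi(\Theta),\qquad h(\Theta):=\sum_{i\ne j}h_{ij}(\theta_{ij}).
\end{equation}
Since $|s_{ij}|+\lambda\le\sqrt{s_{ii}s_{jj}}+\lambda\le\sqrt{d_id_j}$, we have $|h_{ij}(u)|\le|u|$.
For $x\in\mathbb R^{m-1}$ put $h_m(x)=\sum_{j<m}h_{mj}(x_j)$.

\paragraph{Greedy growth}
Border $\Theta_{[m-1]}$ with an off-diagonal column $x$ and a diagonal entry $\theta_{mm}$, and let
$\tau=\theta_{mm}-x'(\Theta_{[m-1]})^{-1}x>0$ be the Schur complement. Then
\begin{equation}\label{row}
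F(\Theta_{[m]})-F(\Theta_{[m-1]})=-\psi(\tau)-2h_m(x)-x'(\Theta_{[m-1]})^{-1}x .
\end{equation}
Both greedy rules start from $\theta_{11}=1$ and always take $\tau=1$. The \emph{exact} rule
maximizes (\ref{row}) over $x$. The \emph{one-sweep} rule starts at $x=0$ and maximizes over
$x_1,\dots,x_{m-1}$ once each, in this order. The one-sweep rule is the growing stage of \pgr.

\paragraph{A triangular parametrization}
For a strictly lower triangular matrix $L$, let $v_m\in\mathbb R^{m-1}$ hold the entries of row $m$ to
the left of the diagonal, and define
\[
T(L)=\{(I+L)'(I+L)\}^{-1}\succ0 .
\]
We have $T(L)=MM'$ with $M=(I+L)^{-1}$ unit lower triangular and $M=I-LM$. Hence $\det T(L)=1$ and
$T(L)_{[m]}=T(L_{[m]})$. Writing $T=T(L)$, we also obtain
\begin{equation}\label{border}
T_{[m]}=\begin{pmatrix}T_{[m-1]}&-T_{[m-1]}v_m\\ -v_m'T_{[m-1]}&1+v_m'T_{[m-1]}v_m\end{pmatrix},
\qquad \Psi(T)=\tr(LTL').
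\end{equation}
So appending a row with $\tau=1$ is the same as appending a row to $L$.

\paragraph{Description of the Algorithm}
Assume $p\ge2$, and let $K=\lceil\frac32\log_2p\rceil$ and $\mathcal T=\{2^{-1},\dots,2^{-K}\}$.
Algorithm~\ref{algo} builds a single matrix $L$, row by row, together with
\begin{equation}\label{mix}
\hT=\frac1K\sum_{t\in\mathcal T}T(tL),\qquad \Omega=\sum_{t\in\mathcal T}t\,T(tL).
\end{equation}
The first matrix is the output. The second takes the place of the current precision matrix in the row
problem. We call the method \textbf{P}rimal \textbf{A}veraged \textbf{G}rowth for
\textbf{G}raphical \textbf{L}asso (\pag).

\begin{algorithm}[htb]
\caption{Primal Averaged Growth for Graphical Lasso (\pag)}\label{algo}
Inputs: $p$, $\lambda$, and the rows of $S$ in order. Initialization: $L_{[1]}=0$. For $m=2,\dots,p$:
\begin{enumerate}
\item Put $\mu_m=\tr\{(\Omega_{[m-1]})^{-1}\}/p$ and
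\[
q_m(x)=-2h_m(x)-x'\{(\Omega_{[m-1]})^{-1}+\mu_mI\}x .
\]
\item Starting from $x=0$, make $2p$ exact coordinate maximizations of $q_m$, each along the
coordinate that gives the largest increase. Call the result $x_m$.
\item Append $v_m=-(\Omega_{[m-1]})^{-1}x_m$ to $L$. Border each $T(tL)$ using (\ref{border}), and
border $\hT$ and $\Omega$ using (\ref{mix}).
\end{enumerate}
\end{algorithm}

\subsection{Important Properties of \pag}
Step $m$ reads only $S_{[m]}$ and changes no earlier entry, so \pag{} is a growth rule. Each
$\hT_{[m]}$ is an average of positive definite matrices. By (\ref{border}), its new off-diagonal
column is
\begin{equation}\label{column}
-\frac1K\sum_{t\in\mathcal T}t\,T(tL)_{[m-1]}v_m=-\frac1K\,\Omega_{[m-1]}v_m=\frac{x_m}{K}.
\end{equation}
The coordinate updates are soft-thresholding operations, and (\ref{column}) passes their exact zeros
to $\hT$, although the matrices $T(tL)$ are generally dense. Appendix~\ref{app:upper} shows that
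$\|L\|\le2^K$. The term $t=2^{-K}$ in (\ref{mix}) then gives $\hT\succeq I/(4K)$, so the output stays
away from singularity on every input.

\section{Approximation analysis}\label{sec:analysis}
Our guarantee compares \pag{} with every precision matrix at once. It is therefore informative even
when $\Theta^*$ itself has a large norm.

\begin{theorem}[Guarantee for \pag]\label{thm:upper}
For every input, every $\beta\ge1$ and every $\Theta$ with $0\prec\Theta\preceq\beta I$, the output of
Algorithm~\ref{algo} satisfies
\[
F(\hT)\ \ge\ \frac{F(\Theta)}{60\,\beta\,\lceil\frac32\log_2p\rceil}.
\]
In particular, \pag{} has ratio $O(\beta\log p)$ on $\mathcal C(p,\beta)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

The product $\beta\log p$ cannot be improved, even by a rule that knows $\beta$ and is forgiven an
additive loss that grows with $p$.

\begin{theorem}[Lower bound for all growth rules]\label{thm:lower}
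There are absolute constants $c>0$ and $p_0$ with the following property. Let $p\ge p_0$ and
$3\le\beta\le p^{1/16}$. If a randomized growth rule satisfies
\[
\E F(\hT)\ge F^*/R-p^{1/200}
\]
on every instance in $\mathcal C(p,\beta)$, for some $R>0$, then $R\ge c\,\beta\log p$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Greedy growth is far from this optimum. Moreover, its early choices can do damage that no choice of
the remaining rows can undo.

\begin{theorem}[Failure of greedy growth]\label{thm:greedy}
Let $p=3n$ with $n\ge8$. For each of the two greedy rules there is an instance in $\mathcal C(p,3)$,
with $\lambda=1/4$, such that:
\begin{enumerate}
\item[(a)] $F^*\ge n/64$;
\item[(b)] $F(\Theta)\le4\sqrt n$ for every $\Theta\succ0$ whose leading $2n\times2n$ block is the one
produced by the rule.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:greedy}. \end{proof}

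Theorem~\ref{thm:greedy} concerns the growing stage alone. It does not affect the convergence of
\pgr, whose later sweeps revise the leading block.

\section{Some variants of the problem}\label{sec:variants}

\subsection{Growth without a penalty}
Let $\mathcal C_0(p,\beta)$ be the class of instances with $\lambda=0$, $S\succ0$ and
$\Theta^*\preceq\beta I$. On this class the dimension plays no role.

\begin{theorem}[Unpenalized growth]\label{thm:free}
Let $p\ge2$ and $\beta\ge1$.
\begin{enumerate}
\item[(a)] On $\mathcal C_0(p,\beta)$ the exact greedy rule has ratio
\[
R_0(\beta):=\inf_{0<t<1}\ \frac1{1-t}\log\frac{t+(1-t)\beta}{t^2}\ \le\
\min\{1+\beta,\ 2\log(2+2\beta)\}.
\]
\item[(b)] No growth rule has ratio below $\log(\beta/2)$ on $\mathcal C_0(p,\beta)$.
\end{enumerate}
As $\beta\to\infty$, both bounds are $(1+o(1))\log\beta$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:free}. \end{proof}

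\subsection{Revisable diagonals and intermediate times}
The proof of Theorem~\ref{thm:lower} uses irrevocability only for off-diagonal entries. The bound
therefore persists if the rule may reset the whole diagonal after seeing all of $S$. The proof of
Theorem~\ref{thm:upper} applies unchanged to each leading block. So for every $m$, the matrix
$\hT_{[m]}$ has the stated guarantee for the problem on the first $m$ variables.

\section{Computational Complexity}\label{sec:complexity}
In Step 2 we maintain the gradient of the quadratic part of $q_m$. Finding and making the best
coordinate move then costs $O(p)$, so the step costs $O(p^2)$. This is the order of the single sweep
in \pgr. Step 3 needs $K$ matrix--vector products. The inverses of $\Omega_{[m]}$ and $\hT_{[m]}$
follow from their predecessors in $O(p^2)$ operations by the block inversion formula, as in
\citet{MA11}. In total, \pag{} returns a precision matrix and its exact inverse in $O(p^3\log p)$
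arithmetic operations, whatever the values of $S$ and $\lambda$.

\section{Related work}\label{sec:related}
The row identity (\ref{row}), the tracking of inverses, inexact row updates and the idea of growth are
all from \citet{MA11}. \citet{MH12} develop primal row/column methods further. Convergence theory for
(\ref{crit}) includes the linear rate of \citet{GRRMW12}, the Newton analysis of \citet{HSDR14} and
the block-coordinate framework of \citet{L26}. These results concern methods that revisit entries
repeatedly. \citet{JJR12} and \citet{BGS26} grow the \emph{edge} set on a fixed set of variables.

The closest statistical setting is that of \citet{RDI24}, where nodes join a Gaussian graphical model
over time. Their method updates the whole matrix by projected proximal gradient steps. Its tracking
error is bounded in terms of the path length of the optimal solutions and two-sided eigenvalue
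bounds. Our rules revise nothing, and the guarantee involves neither a path length nor a lower bound
on the eigenvalues of $\Theta^*$.

Competitive analysis over the semidefinite cone has been studied by \citet{EKN16}, \citet{ESF18} and
\citet{NTU26}, for covering and allocation problems in which a matrix increases in the semidefinite
order. Bordering is a different operation, and $F$ is not monotone. We nevertheless borrow a principle
from \citet{ESF18}, who act greedily on a surrogate whose gradient is a mixture of resolvents. The
matrix $\Omega$ is a triangular counterpart of such a mixture. It plays the role of the inverse square
root in full-matrix AdaGrad \citep{DHS11}. Hedging over dyadic scales is a standard device in online
algorithms \citep{ABFR94}, and Lemma~\ref{lem:cd} is a standard coordinate descent estimate in the
spirit of \citet{N12}. The logarithm in Theorem~\ref{thm:lower} comes from the classical example for
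triangular truncation \citep{KP70}.

Finally, the matrix $(I+L)'(I+L)$ in the proof of Theorem~\ref{thm:free} is a symmetric Gauss--Seidel
preconditioner for $S$. The recursion (\ref{border}) also gives the covariance after one Gibbs sweep
started at zero; see \citet{FP17} for the known link between the two.

\section{Conclusion and Remarks}\label{sec:disc}
Never revising an entry costs a factor of about $\log\beta$ for Gaussian maximum likelihood, and a
factor of order $\beta\log p$ for the Graphical Lasso. Greedy growth is asymptotically optimal in the
first case and polynomially suboptimal in the second, where averaging over step sizes restores the
optimal order.

These are worst-case statements. We have not optimized constants and make no claim about empirical
performance. The instances in Theorem~\ref{thm:lower} use a penalty that decreases with $p$. We have
not determined the optimal ratio for fixed $\lambda$, for $\beta$ outside $[3,p^{1/16}]$, or for a
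random order of arrival. Nor do we claim that $\sqrt p$ is the worst case for greedy growth.

\paragraph{Other convex regularizers}
The proof of Theorem~\ref{thm:upper} uses only that each $h_{ij}$ is closed and convex, with
$h_{ij}(0)=0$ and $h_{ij}(u)\ge-|u|$. It therefore covers weighted $\ell_1$ and elastic net penalties
on the off-diagonal entries, as well as sign constraints and prescribed zeros.

\appendix
\section{Appendix: Proofs and Technical Details}

\subsection{Theorem \ref{thm:upper}: Set up and Proof}\label{app:upper}

\begin{lemma}\label{lem:cd}
Step 2 of Algorithm~\ref{algo} gives $q_m(x_m)\ge\frac12\max_xq_m(x)\ge0$.
\end{lemma}
\begin{proof}
Write $\mu=\mu_m$ and $A=(\Omega_{[m-1]})^{-1}+\mu I$, so that $A\succeq\mu I$ and $\tr A\le2p\mu$.
At a point $x$, let $\Delta\ge0$ be the largest increase available along one coordinate. The functions
\[
\ell_j(u)=-2\{h_{mj}(x_j+u)-h_{mj}(x_j)\}-2u(Ax)_j
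\]
are concave and vanish at zero. Moving coordinate $j$ by $(\mu/a_{jj})u$ therefore increases $q_m$ by
at least $(\mu/a_{jj})\{\ell_j(u)-\mu u^2\}$. For every vector $y$,
\[
q_m(x+y)-q_m(x)\le\sum_j\{\ell_j(y_j)-\mu y_j^2\}\le\sum_j\frac{a_{jj}}{\mu}\Delta\le2p\Delta .
\]
Each step thus multiplies the optimality gap by at most $1-1/(2p)$. The claim follows from $q_m(0)=0$
and $(1-1/(2p))^{2p}<1/2$.
\end{proof}

Below, $L$ and $\Omega$ are the final matrices. Define
\[
Q=\sum_mq_m(x_m)\ge0,\qquad
\Phi=\sum_mx_m'(\Omega_{[m-1]})^{-1}x_m=\sum_mv_m'\Omega_{[m-1]}v_m=\tr(L\Omega L').
\]
The next lemma is the purpose of the mixture (\ref{mix}). It says that the curvature of the row
problems can become large only to the extent that $\Phi$ has already been collected.

\begin{lemma}\label{lem:omega}
We have $\|L\|\le2^K$. Moreover $\Omega^{-1}\preceq10I+E$ for some $E\succeq0$ with $\tr E\le25\Phi$.
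\end{lemma}
\begin{proof}
From $q_m(x_m)\ge0$ and $-h_m(x)\le\sqrt p\,\|x\|$ we get
\[
x_m'(\Omega_{[m-1]})^{-1}x_m\le2\sqrt p\,\|x_m\|-\mu_m\|x_m\|^2\le p/\mu_m .
\]
Since $\|(\Omega_{[m-1]})^{-1}\|\le p\mu_m$, this gives $\|v_m\|^2\le p^2$. Hence
$\|L\|^2\le p^3\le4^K$.

The inequality $(I+tL)'(I+tL)\preceq2(I+t^2L'L)$ yields $\Omega\succeq\omega(Z)$, where
\[
Z=(L'L)^{1/2},\qquad \omega(s)=\sum_{t\in\mathcal T}\frac{t}{2(1+t^2s^2)} .
\]
If $0\le s\le2$, the term $t=1/2$ is at least $1/8$. If $2<s\le2^K$, some $t\in\mathcal T$ has
$1\le ts\le2$, and its term is at least $1/(5s)$. So $\omega(s)\ge1/(5\max\{2,s\})$ at every
eigenvalue $s$ of $Z$. Therefore $\Omega^{-1}\preceq10I+E$ with $E=5(Z-2I)_+$, where the positive part
is taken spectrally. Summing over the eigenvalues of $Z$,
\[
\Phi=\tr(\Omega Z^2)\ge\sum_s s^2\omega(s)\ge\frac15\sum_{s>2}s\ge\frac{\tr E}{25}.\qedhere
\]
\end{proof}

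\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
We first bound the gain of the algorithm. By convexity of $\Psi$, (\ref{border}) and $t\le1/2$,
\[
\Psi(\hT)\le\frac1K\sum_{t\in\mathcal T}t^2\tr\{L\,T(tL)L'\}\le\frac{\Phi}{2K}.
\]
By (\ref{column}) and the definition of $q_m$, we have
$-h(\hT)\ge-\frac2K\sum_mh_m(x_m)\ge(Q+\Phi)/K$. Hence
\begin{equation}\label{alg-gain}
F(\hT)\ge\frac{2Q+\Phi}{2K}.
\end{equation}

Now let $0\prec\Theta\preceq\beta I$ and $X=\Theta-I$. Then $\|X\|\le\beta$. Also
$\Psi(\Theta)\ge\|X\|_F^2/(2\beta)$, because $\psi(u)=\int_1^u(s-1)s^{-1}ds\ge(u-1)^2/(2\beta)$ on
$(0,\beta]$. Let $y_m$ consist of the first $m-1$ entries of column $m$ of $X$. By the block inversion
formula, $(\Omega_{[m-1]})^{-1}$ padded with zeros is at most $\Omega^{-1}$ in the semidefinite order.
Lemma~\ref{lem:omega} therefore gives
\begin{align*}
\sum_my_m'(\Omega_{[m-1]})^{-1}y_m&\le\tr(X\Omega^{-1}X)\le10\|X\|_F^2+25\beta^2\Phi,\\
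\sum_m\mu_m\|y_m\|^2&\le\Big(10+\frac{25\Phi}{p}\Big)\frac{\|X\|_F^2}{2}
\le5\|X\|_F^2+\frac{25}{2}\beta^2\Phi .
\end{align*}
Take $\alpha=1/(30\beta)$. By Lemma~\ref{lem:cd},
\[
2Q\ge\sum_mq_m(\alpha y_m)\ge-\alpha h(\Theta)-15\alpha^2\|X\|_F^2-\frac{75}{2}\alpha^2\beta^2\Phi
\ge\alpha F(\Theta)-\frac{\Phi}{24}.
\]
Thus $2Q+\Phi\ge F(\Theta)/(30\beta)$, and (\ref{alg-gain}) completes the proof. \qed

\subsection{A lemma on the norm of the solution}\label{app:norm}
Both lower bounds must certify a bound on $\|\Theta^*\|$ without computing $\Theta^*$. Their instances
have $\lambda>0$ and $d_i=1$ for all $i$. In that case
\[
h_{ij}(u)=\max_{w\in\mathcal I_{ij}}wu,\qquad \mathcal I_{ij}=[s_{ij}-\lambda,\ s_{ij}+\lambda].
\]

\begin{lemma}\label{lem:norm}
Let $\mathcal M$ be the set of symmetric matrices obtained by imposing $\theta_{ij}=0$ or
$\theta_{ij}\le0$ on some off-diagonal pairs. Suppose that $\|\Theta\|\le\chi\max_i\theta_{ii}$ for
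every positive definite $\Theta\in\mathcal M$. Suppose also that there are numbers
$u_{ij}\in\mathcal I_{ij}$ with $\sum_{j\ne i}u_{ij}^2\le\eta$ for all $i$, where $\chi\eta\le1/3$.

Let $\Theta$ maximize $F$ over $\mathcal M$, let $W=\Theta^{-1}$, and let $y_i$ be column $i$ of
$\Theta$ with its $i$th entry set to zero. Then
\[
w_{ii}=1,\quad \|\Theta\|\le\tfrac32\chi,\quad 0\le\theta_{ii}-1\le\eta\|\Theta\|,\quad
\|y_i\|^2\le\eta\|\Theta\|^2 .
\]
If $w_{ij}\in\mathcal I_{ij}$ for every constrained pair, then $\Theta=\Theta^*$.
\end{lemma}
\begin{proof}
The maximizer exists because $g(\Theta)\ge-\log\det\Theta+\lambda\tr\Theta$. Stationarity in
$\theta_{ii}$ gives $w_{ii}=1$. The Schur complement at $i$ thus equals one, which implies
$\theta_{ii}-1\ge\|y_i\|^2/\|\Theta\|$. Rescaling one symmetric pair of entries by a factor near one
preserves $\mathcal M$, so $w_{ij}\theta_{ij}=h_{ij}(\theta_{ij})$. Now $(W\Theta)_{ii}=1$ reads
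\[
\theta_{ii}-1=-\sum_{j\ne i}h_{ij}(\theta_{ij})\le-\sum_{j\ne i}u_{ij}\theta_{ij}
\le\sqrt\eta\,\|y_i\| .
\]
The two bounds on $\theta_{ii}-1$ give $\|y_i\|\le\sqrt\eta\,\|\Theta\|$ and
$\theta_{ii}-1\le\eta\|\Theta\|$. Then $\|\Theta\|\le\chi(1+\eta\|\Theta\|)$, so
$\|\Theta\|\le\frac32\chi$. The remaining optimality conditions for the unconstrained problem are
$w_{ij}\in\partial h_{ij}(\theta_{ij})$. They hold automatically except at constrained pairs with
$\theta_{ij}=0$, where the subdifferential is $\mathcal I_{ij}$.
\end{proof}

\subsection{Theorem \ref{thm:lower}: Set up and Proof}\label{app:lower}

\paragraph{Parameters}
Put $k=\lfloor\beta/3\rfloor\ge\beta/6$, $r=\lceil p^{1/200}\rceil$ and $n=2kr$. Let $N$ be the
largest power of two with $nN\le p$, and let $\lambda=1/(4n\sqrt N)$. We have $N>p/(2n)$ and
$k^6n^9=O(p^{15/16+9/200})=o(p)$. So for $p\ge p_0$,
\begin{equation}\label{bigN}
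\sqrt N\ge576\,k^3n^4 .
\end{equation}
We construct instances on $nN$ variables and append $p-nN$ \emph{isolated} variables, that is,
variables with $s_{ii}=1-\lambda$ and $s_{ij}=0$ for $j\ne i$. These change neither $F^*$ nor
$\|\Theta^*\|$, and by (\ref{row}) they cannot increase the gain of a rule. We ignore them from now on.

\paragraph{The instances}
The variables arrive in $2r$ groups, in the order $A_1,\dots,A_r,B_1,\dots,B_r$. The groups $A_a$ form
side $A$ and the groups $B_b$ form side $B$. Each group consists of $k$ cells of $N$ variables. Two
distinct cells are \emph{linked} if they lie in the same group or on opposite sides. Two variables are
linked if their cells are; in particular, variables in the same cell are not linked. Let $G$ be the
$n\times n$ adjacency matrix of the links between cells.

For $\sigma\in\{\pm1\}^r$ define a symmetric $n\times n$ matrix $P$ as follows. Its entry is
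$\sigma_a$ between a cell of $A_a$ and a cell of $B_b$ when $a\le b$. It is $1$ between distinct cells
of the same group $B_b$. All other entries are zero.

Let $H$ be the Kronecker product of
$\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with the Sylvester--Hadamard matrix of
order $N/2$. It is symmetric with entries $\pm1$, and $H\mathbf 1=0$ and $\|H\|=\sqrt{2N}$. Set
\begin{equation}\label{instance}
U=\frac1NP\otimes J_N,\qquad
S^\sigma=\Big(1-\frac{3\lambda}2\Big)I+\lambda\,G\otimes H+\frac\lambda2I_n\otimes J_N+U .
\end{equation}
Then $d_i=1$. The first two terms of $S^\sigma$ have a positive definite sum, as
$\|\lambda G\otimes H\|\le\sqrt2/4$ and $\lambda\le1/4$. The last two sum to
$(\frac\lambda2I+P/N)\otimes J_N$, which is positive semidefinite because
$\lambda N/2\ge n\ge\|P\|$ by (\ref{bigN}). Hence $S^\sigma\succ0$. We record two facts.
\begin{enumerate}
\item[(i)] For a linked pair, $h_{ij}(x)=u_{ij}x+\lambda(\epsilon x+|x|)$, where $\epsilon$ is the
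corresponding entry of $H$. So $u_{ij}\in\mathcal I_{ij}$, and $h_{ij}(x)=u_{ij}x$ whenever
$\epsilon x\le0$.
\item[(ii)] For an unlinked pair, $u_{ij}=0$ and $\mathcal I_{ij}\supseteq[-\lambda/2,\lambda/2]$.
\end{enumerate}

\paragraph{Step 1: the instances lie in $\mathcal C(p,\beta)$}
Apply Lemma~\ref{lem:norm} with the constraint $\theta_{ij}=0$ on unlinked pairs. Color each variable
by its side and by the position of its cell within its group. There are $2k$ colors, and variables of
one color are unlinked. A positive semidefinite matrix with $2k$ diagonal blocks is at most $2k$ times
its block diagonal part, so we may take $\chi=2k$. The matrix $U$ allows $\eta=n/N$, and
$\chi\eta\le1/3$ by (\ref{bigN}). For the constrained maximizer we obtain
\[
\|\Theta\|\le3k\le\beta,\qquad \|y_i\|^2\le9k^2n/N,\qquad
\Psi(W)=\log\det\Theta\le\sum_i(\theta_{ii}-1)\le3kn^2 .
\]
Since $\psi(u)\ge u/2-1$, the last bound gives $\|W\|\le8kn^2$. Let $e_i$ be the $i$th coordinate
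vector. For an unlinked pair we have $\theta_{ij}=0$, and so
\[
\theta_{ii}\theta_{jj}w_{ij}=(\Theta e_i-y_i)'W(\Theta e_j-y_j)=y_i'Wy_j .
\]
Thus $|w_{ij}|\le72k^3n^3/N\le\lambda/2$ by (\ref{bigN}). By (ii) and Lemma~\ref{lem:norm},
$\Theta=\Theta^*$.

\paragraph{Step 2: the optimal gain is large}
Let $C$ be the $r\times r$ matrix with $c_{ba}=\sigma_a/\{\pi(b-a)\}$ for $b\ne a$ and zero diagonal.
Hilbert's inequality states that the matrix with off-diagonal entries $1/(b-a)$ and zero diagonal has
norm at most $\pi$ \citep[see][]{MV74}. Hence $\|C\|\le1$. Define
\[
\Gamma=\begin{pmatrix}I&-C'\\-C&I\end{pmatrix}\succeq0,\qquad
X=\frac14(\Gamma\otimes J_k-I_n),\qquad Y=\frac1N\big(X\otimes J_N-|X|\otimes H\big),
\]
where $|X|$ is the entrywise absolute value. The matrix $X$ is supported on links, and each non-zero
entry of $Y$ has sign opposite to the corresponding entry of $H$. By (i) and $H\mathbf 1=0$,
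\[
h(I+Y)=\langle U,Y\rangle=\langle P,X\rangle,\qquad
\|Y\|_F^2=2\|X\|_F^2\le\frac{k^2\|\Gamma\|_F^2}{8}\le\frac{k^2r}{2}.
\]
Next, $X\succeq-I/4$ and $\||X|\otimes H\|/N\le(n/4)\sqrt{2/N}\le1/4$, so $Y\succeq-I/2$. As
$\psi(1+u)\le u^2$ for $u\ge-1/2$, we get $\Psi(I+Y)\le k^2r/2$. Finally,
\[
-\langle P,X\rangle=\frac{k^2}{2\pi}\sum_{a<b}\frac1{b-a}-\frac{rk(k-1)}4
\ge\frac{k^2r(\log r-1)}{2\pi}-\frac{k^2r}4 .
\]
For every $\sigma$ we conclude that
\begin{equation}\label{opt-large}
F^*\ge F(I+Y)\ge k^2r\Big(\frac{\log r}{2\pi}-1\Big).
\end{equation}

\paragraph{Step 3: the gain of a growth rule is small}
The block of $S^\sigma$ on side $A$ does not depend on $\sigma$. Let $S^0$ have this same block, with
all variables of side $B$ isolated. Its off-diagonal entries have modulus at most $\lambda$. On this
instance $h\ge0$, so $F\le-\Psi$, $\Theta^*=I$ and $F^*=0$. The output $\hT^0$ of the rule on $S^0$
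must therefore satisfy $\E\Psi(\hT^0)\le p^{1/200}\le r$. Let $f_a$ be the indicator vector of $A_a$,
scaled to unit length. Jensen's inequality and $\psi\ge0$ give
$\Psi(\hT^0)\ge\sum_a\psi(f_a'\hT^0f_a)$. Using $\psi(u)\ge u/2-1$ again,
\begin{equation}\label{no-prep}
\E\sum_{a=1}^rf_a'\hT^0f_a\le4r .
\end{equation}

Fix the random seed of the rule, draw $\sigma$ uniformly, and let $\hT$ be the output on $S^\sigma$.
Let $\bar U$ be $U$ with all off-diagonal entries within side $B$ replaced by $1/N$. Since
$1/N\le\lambda/2$, facts (i) and (ii) give $\bar u_{ij}\in\mathcal I_{ij}$, so
$h(\hT)\ge\langle\bar U,\hT\rangle$. Let $z$ be the vector equal to $\sigma_a$ on $A_a$ and to $1$ on
side $B$, and put $V=(1-1/N)I+zz'/N$. Then
\begin{equation}\label{certificate}
F(\hT)\le\big\{nN+\log\det\hT-\langle V,\hT\rangle\big\}+\langle V-I-\bar U,\hT\rangle .
\end{equation}
The expression in braces is at most $-\log\det V\le-nN\log(1-1/N)\le2n=4kr$. The matrix $V-I-\bar U$
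has zero diagonal. Up to symmetry, its non-zero entries are of three kinds.
\begin{itemize}
\item Entries $\sigma_a/N$ between $A_a$ and $B_b$ with $a>b$. The corresponding entries of $\hT$
depend only on $\sigma_1,\dots,\sigma_b$, so these terms have mean zero.
\item Entries $\sigma_a\sigma_{a'}/N$ between $A_a$ and $A_{a'}$ with $a\ne a'$. The corresponding
entries of $\hT$ equal those of $\hT^0$, so these terms also have mean zero.
\item Entries $1/N$ between distinct variables of one group $A_a$. Again $\hT$ agrees with $\hT^0$
there. As $|A_a|=kN$ and $\hT^0$ has a positive diagonal, these terms sum to at most
$k\,f_a'\hT^0f_a$.
\end{itemize}
Average (\ref{certificate}) over $\sigma$ and then over the seed. With (\ref{no-prep}) we obtain
$\E F(\hT)\le8kr$. Hence some fixed $\sigma$ has expected gain at most $8kr$, and for that instance
$F^*/R\le8kr+r\le9kr$. By (\ref{opt-large}),
\[
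R\ge\frac k9\Big(\frac{\log r}{2\pi}-1\Big)\ge\frac{\beta}{54}\Big(\frac{\log p}{400\pi}-1\Big)
\]
for $p\ge p_0$. This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:greedy}}\label{app:greedy}
Let $\rho=1/(8\sqrt n)\le1/16$ and $\zeta=1-\rho$. We take $\lambda=1/4$ and
$S=\frac12I+\frac14J+U$, where $U$ is symmetric with zero diagonal. Then $d_i=1$ and
$\mathcal I_{ij}=[u_{ij},u_{ij}+\frac12]$, and $h_{ij}(x)=u_{ij}x$ for $x\le0$. For $j\le n$ we set
$u_{j,2n+j}=1/8$. All other pairs outside the leading $2n\times2n$ block have $u_{ij}=0$. The leading
block is chosen next, with entries in $[0,\rho]$.

\paragraph{Step 1: the greedy trajectory}
Let $L$ be the $2n\times2n$ strictly lower triangular matrix with all entries below the diagonal equal
to $\rho$. We make each rule produce $T=T(L)$ on the first $2n$ variables. Suppose that it has produced
$T_{[m-1]}$, and put $A=(T_{[m-1]})^{-1}$. The entries of $A$ are positive, with
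$a_{jl}=\rho+\rho^2(m-1-l)$ for $j<l$. By (\ref{border}), the required next column is
$x=-\rho\,T_{[m-1]}\mathbf 1$. The matrix $(I+L)^{-1}$ has entries $-\rho\zeta^{l-1-j}$ at positions
$(l,j)$ with $j<l$. It follows that $(I+L_{[m-1]}')^{-1}\mathbf 1$ has entries $\zeta^{m-1-j}$, and that
\begin{equation}\label{xl}
x_l=-\rho\,\frac{\zeta^{m-1-l}+\zeta^{m+l-2}}{1+\zeta}<0,\qquad
\rho^2\,\mathbf 1'T_{[m-1]}\mathbf 1\le\frac{\rho^2}{1-\zeta^2}\le\rho .
\end{equation}

For the exact rule take $u_{mj}=\rho$. Then $Ax=-\rho\mathbf 1$ is the stationarity condition for
(\ref{row}), so the rule returns $x$. For the one-sweep rule take
\begin{equation}\label{tuned}
u_{mj}=\sum_{l\le j}a_{jl}|x_l|=\rho-\sum_{j<l<m}a_{jl}|x_l|\ \in(0,\rho].
\end{equation}
This is the stationarity condition for coordinate $j$ at the point $(x_1,\dots,x_j,0,\dots,0)$, so the
sweep returns $x$. In both cases $u_{mj}\le\rho$, so the increment (\ref{row}) is at most
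$\rho^2\mathbf 1'T_{[m-1]}\mathbf 1$. Hence $F(T)\le2n\rho=\sqrt n/4$.

\paragraph{Step 2: $S$ is positive semidefinite}
The entries $1/8$ form a matrix of norm $1/8$, so it suffices to show that
$U_{[2n]}\succeq-\frac38I$. For the exact rule this is clear. For the one-sweep rule put $d=m-1-j$.
Induction on $d$ verifies the identities
\begin{align*}
\sum_{j<l<m}\rho\{1+\rho(m-1-l)\}\zeta^{m-1-l}&=1+\zeta-\zeta^d(1+\zeta+\rho d),\\
\sum_{j<l<m}\rho\{1+\rho(m-1-l)\}\zeta^{l-1}&=\rho d\zeta^j .
\end{align*}
Substituting (\ref{xl}) into (\ref{tuned}) then gives $u_{mj}=\phi(m-j)-\varepsilon_{mj}$ for
$m\ne j$, where
\[
\phi(i)=\frac{\rho^2}{\zeta(1+\zeta)}\,\zeta^{|i|}\Big(|i|+\frac{2\zeta}\rho\Big),\qquad
\varepsilon_{mj}=\frac{\rho^2(|m-j|-1)\,\zeta^{m+j-1}}{1+\zeta}.
\]
The sequence $\zeta^{|i|}$ is positive definite on the integers. So is its convolution with itself,
which is $\zeta^{|i|}\{|i|+(1+\zeta^2)/(1-\zeta^2)\}$. Since
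$2\zeta/\rho\ge1/\rho\ge(1+\zeta^2)/(1-\zeta^2)$, the sequence $\phi$ is a non-negative combination of
the two. Its Toeplitz matrix is thus positive semidefinite, with diagonal $\phi(0)\le2\rho\le1/8$.
Moreover,
\[
\sum_{m\ne j}\varepsilon_{mj}^2\le\frac{\rho^4\zeta^2}{(1+\zeta)^2}\sum_{i,l\ge0}(i-l)^2\zeta^{2(i+l)}
=\frac{2\zeta^4}{(1+\zeta)^6}\le\frac1{32}.
\]
Therefore $U_{[2n]}\succeq-(1/8+1/\sqrt{32})I\succeq-\frac38I$.

\paragraph{Step 3: the solution}
Apply Lemma~\ref{lem:norm} with the constraint $\theta_{ij}\le0$ on all pairs. A positive definite
matrix of this kind equals its diagonal minus a matrix $M$ with non-negative entries. By the
Perron--Frobenius theorem $\|M\|$ is the largest eigenvalue of $M$, which is at most
$\max_i\theta_{ii}$. So we may take $\chi=2$ and $\eta=2n\rho^2+1/64=3/64$. The constrained maximizer
has $\|\Theta\|\le3$.

Optimality with respect to decreasing $\theta_{ij}$ gives $w_{ij}\ge u_{ij}$. Comparing $W^{-1}$ with
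the inverse of a $2\times2$ principal block of $W$ gives $\theta_{ii}\ge1/(1-w_{ij}^2)$. Hence
$w_{ij}^2\le\theta_{ii}-1\le9/64$, and $w_{ij}\in\mathcal I_{ij}$. Thus $\Theta=\Theta^*$ and the
instance lies in $\mathcal C(p,3)$.

For (a), start from the identity and set $\theta_{j,2n+j}=\theta_{2n+j,j}=-1/8$ and
$\theta_{2n+j,2n+j}=1+1/64$ for each $j\le n$. By (\ref{row}) the gain is $n/64$.

\paragraph{Step 4: every extension of $T$ has small gain}
Let $\alpha\in\mathbb R^{2n}$ equal $0$ in the first $n$ coordinates and $1/(\rho n)$ in the others,
and put $z=(I+L)'\alpha$. Then $z_j=1$ for $j\le n$, and $0\le z_j\le1+8/\sqrt n\le4$ for all $j$.
Also $z'Tz=\|\alpha\|^2=64$.

Define $\xi=(n^{1/4}z/8,\ n^{-1/4}\mathbf 1)\in\mathbb R^{3n}$. The bounds on $z$ show that
$\xi_i\xi_j\in\mathcal I_{ij}$ whenever $i\ne j$ and $\max\{i,j\}>2n$. If $\Theta\succ0$ and
$\Theta_{[2n]}=T$, it follows that
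\[
h(\Theta)-h(T)\ge\xi'\Theta\xi-\frac{\sqrt n}{64}z'Tz-\frac1{\sqrt n}\sum_{i>2n}\theta_{ii}
\ge-\sqrt n-\frac1{\sqrt n}\sum_{i>2n}\theta_{ii}.
\]
Since $\det\Theta\le\det T\prod_{i>2n}\theta_{ii}$, we obtain
\begin{align*}
F(\Theta)&\le F(T)+\sqrt n+\sum_{i>2n}\big\{1+\log\theta_{ii}-(1-n^{-1/2})\theta_{ii}\big\}\\
&\le\tfrac54\sqrt n-n\log(1-n^{-1/2})\le4\sqrt n .
\end{align*}
This proves (b). \qed

\subsection{Proof of Theorem \ref{thm:free}}\label{app:free}
\textbf{Part (a).}
After standardization, $S=I+L+L'$ with $L$ strictly lower triangular. Then $\Theta^*=S^{-1}$ and
$F^*=-\log\det S$. The maximizer of (\ref{row}) is $x=-\Theta_{[m-1]}v_m$, with value
$v_m'\Theta_{[m-1]}v_m$. By (\ref{border}), the exact rule returns $\hT=T(L)=(S+L'L)^{-1}$. Let
$\nu_i\ge0$ be the eigenvalues of $LS^{-1}L'$. Using $\det(S+L'L)=1$ for the second identity,
\[
F(\hT)=\tr(L\hT L')=\sum_i\frac{\nu_i}{1+\nu_i},\qquad F^*=\sum_i\log(1+\nu_i).
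\]
For $0<t<1$ let $S_t=(1-t)I+tS$. Then $S_t+t^2L'L=(I+tL)'(I+tL)$ also has determinant one. As
$I\preceq\beta S$, we have $S_t\preceq\{t+(1-t)\beta\}S$. Put $\gamma=t^2/\{t+(1-t)\beta\}<1$. By
convexity of $-\log\det$,
\[
tF^*\ge-\log\det S_t=\log\det(I+t^2LS_t^{-1}L')\ge\sum_i\log(1+\gamma\nu_i).
\]
Subtracting this from the expression for $F^*$ gives
\[
(1-t)F^*\le\sum_i\int_\gamma^1\frac{\nu_i\,du}{1+u\nu_i}
\le\sum_i\frac{\nu_i}{1+\nu_i}\int_\gamma^1\frac{du}u=F(\hT)\log\frac1\gamma .
\]
So the rule has ratio $R_0(\beta)$. The choices $t\uparrow1$, $t=1/2$ and $t=1/\log\beta$ give the
bounds $1+\beta$, $2\log(2+2\beta)$ and $(1+o(1))\log\beta$.

\medskip\noindent\textbf{Part (b).}
We may assume $\beta>2$. On $S=I$ we have $F=-\Psi$, so a rule with finite ratio returns $I$ almost
surely. It therefore sets $\theta_{11}=1$ on every input with $s_{11}=1$. Let $S$ be the identity
except that $s_{12}=s_{21}=\rho:=1-1/\beta$. Then $\|S^{-1}\|=\beta$ and
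$F^*=-\log(1-\rho^2)\ge\log(\beta/2)$. By (\ref{row}), the second row gains at most $\rho^2\le1$, and
no other row has a positive gain. Hence $R\ge\log(\beta/2)$. \qed

\begin{thebibliography}{99}

\bibitem[Awerbuch et~al.(1994)]{ABFR94}
\textsc{Awerbuch, B., Bartal, Y., Fiat, A.} \& \textsc{Ros\'en, A.} (1994).
Competitive non-preemptive call control. In \textit{Proceedings of SODA}.

\bibitem[Banerjee et~al.(2008)]{BGA08}
\textsc{Banerjee, O., El~Ghaoui, L.} \& \textsc{d'Aspremont, A.} (2008).
Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary
data. \textit{Journal of Machine Learning Research} \textbf{9}, 485--516.

\bibitem[Bond et~al.(2026)]{BGS26}
\textsc{Bond, H.~T., Gauthier, B.} \& \textsc{Strokorb, K.} (2026).
Information-geometry-driven graph sequential growth. arXiv:2601.22106.

\bibitem[Duchi et~al.(2011)]{DHS11}
\textsc{Duchi, J., Hazan, E.} \& \textsc{Singer, Y.} (2011).
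Adaptive subgradient methods for online learning and stochastic optimization.
\textit{Journal of Machine Learning Research} \textbf{12}, 2121--2159.

\bibitem[Eghbali et~al.(2018)]{ESF18}
\textsc{Eghbali, R., Saunderson, J.} \& \textsc{Fazel, M.} (2018).
Competitive online algorithms for resource allocation over the positive semidefinite cone.
arXiv:1802.01312.

\bibitem[Elad et~al.(2016)]{EKN16}
\textsc{Elad, N., Kale, S.} \& \textsc{Naor, J.} (2016).
Online semidefinite programming. In \textit{Proceedings of ICALP}.

\bibitem[Fox \& Parker(2017)]{FP17}
\textsc{Fox, C.} \& \textsc{Parker, A.} (2017).
Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials.
\textit{Bernoulli} \textbf{23}. arXiv:1505.03512.

\bibitem[Friedman et~al.(2008)]{FHT08}
\textsc{Friedman, J., Hastie, T.} \& \textsc{Tibshirani, R.} (2008).
Sparse inverse covariance estimation with the graphical lasso.
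\textit{Biostatistics} \textbf{9}, 432--441.

\bibitem[Guillot et~al.(2012)]{GRRMW12}
\textsc{Guillot, D., Rajaratnam, B., Rolfs, B.~T., Maleki, A.} \& \textsc{Wong, I.} (2012).
Iterative thresholding algorithm for sparse inverse covariance estimation. arXiv:1211.2532.

\bibitem[Hsieh et~al.(2014)]{HSDR14}
\textsc{Hsieh, C.-J., Sustik, M.~A., Dhillon, I.~S.} \& \textsc{Ravikumar, P.} (2014).
QUIC: quadratic approximation for sparse inverse covariance estimation.
\textit{Journal of Machine Learning Research} \textbf{15}, 2911--2947.

\bibitem[Johnson et~al.(2012)]{JJR12}
\textsc{Johnson, C.~C., Jalali, A.} \& \textsc{Ravikumar, P.} (2012).
High-dimensional sparse inverse covariance estimation using greedy methods. arXiv:1112.6411.

\bibitem[Kwapie\'n \& Pe{\l}czy\'nski(1970)]{KP70}
\textsc{Kwapie\'n, S.} \& \textsc{Pe{\l}czy\'nski, A.} (1970).
The main triangle projection in matrix spaces and its applications.
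\textit{Studia Mathematica} \textbf{34}, 43--68.

\bibitem[Lauga(2026)]{L26}
\textsc{Lauga, G.} (2026).
A block-coordinate descent framework for non-convex composite optimization. Application to sparse
precision matrix estimation. arXiv:2601.21467.

\bibitem[Mazumder \& Agarwal(2011)]{MA11}
\textsc{Mazumder, R.} \& \textsc{Agarwal, D.~K.} (2011).
A flexible, scalable and efficient algorithmic framework for primal graphical lasso. arXiv:1110.5508.

\bibitem[Mazumder \& Hastie(2012)]{MH12}
\textsc{Mazumder, R.} \& \textsc{Hastie, T.} (2012).
The graphical lasso: new insights and alternatives.
\textit{Electronic Journal of Statistics} \textbf{6}, 2125--2149.

\bibitem[Montgomery \& Vaughan(1974)]{MV74}
\textsc{Montgomery, H.~L.} \& \textsc{Vaughan, R.~C.} (1974).
Hilbert's inequality. \textit{Journal of the London Mathematical Society} (2) \textbf{8}, 73--82.

\bibitem[Nesterov(2012)]{N12}
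\textsc{Nesterov, Y.} (2012).
Efficiency of coordinate descent methods on huge-scale optimization problems.
\textit{SIAM Journal on Optimization} \textbf{22}, 341--362.

\bibitem[Nikolov et~al.(2026)]{NTU26}
\textsc{Nikolov, A., Tang, H.} \& \textsc{Ullman, J.} (2026).
Online matrix factorization, online private query release, and online discrepancy minimization.
arXiv:2605.08358.

\bibitem[Rey et~al.(2024)]{RDI24}
\textsc{Rey, S., Das, B.} \& \textsc{Isufi, E.} (2024).
Online learning of expanding graphs. arXiv:2409.08660.

\bibitem[Yuan \& Lin(2007)]{YL07}
\textsc{Yuan, M.} \& \textsc{Lin, Y.} (2007).
Model selection and estimation in the Gaussian graphical model.
\textit{Biometrika} \textbf{94}, 19--35.

\end{thebibliography}

\end{document}
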